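\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathcal{C}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\lgc}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\NP}{\lgc{NP}}
\newcommand{\PSPACE}{\lgc{PSPACE}}

\title{A Dichotomy for the Few-diamond Fragments of Elementary Subframe Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine when the number of diamonds controls the complexity of modal satisfiability, for every class of multimodal frames defined by universal first-order sentences and seriality requirements. Formulas are in negation normal form, and equal subformulas are stored and counted once. The answer depends on whether long walks in the frames have large chromatic number. If they do, then every satisfiable formula holds on a frame of the logic whose size depends only on the number of diamonds. The logic then has the finite model property and, if it is finitely axiomatizable, satisfiability is fixed-parameter tractable in the number of diamonds and variables. If they do not, then satisfiability is \NP-hard for a fixed number of diamonds and variables. We make the criterion explicit for context-free grammar logics without converse and for the logics with dependent modalities studied by Achilleos, which answers a question of his.
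\end{abstract}

\section{Introduction}

Satisfiability is \PSPACE-complete for most familiar modal logics \cite{Ladner,HM}, and it often remains so with a single propositional variable \cite{Halpern,CR}. To find tractable cases one must also restrict the modal operators. Diamonds are the obvious candidates, since they are the operators that ask for new worlds.

Achilleos \cite{A} examined what is left when diamonds are banned. He considered multimodal logics $(N,\subset,F)$ whose accessibility relations are serial and related by inclusions. Their diamond-free, 1-variable fragments range from \lgc{P} to \lgc{EXP}-complete. One of his aims was to locate the logics in which formulas with few diamonds and few variables can be tested efficiently. He left open whether the number of diamonds yields a fixed-parameter algorithm when the diamond-free, 1-variable fragment is tractable.

We answer this question, and we find the dividing line in a much larger family. We allow any finite number of modalities, any set of universal first-order conditions on the frames, and seriality for any of the modalities. This covers all universal Horn classes, all grammar logics with or without converse, and logics that are undecidable \cite{HS11}. We also cover canonical subframe logics and subframe logics with the finite model property.

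The dividing line is combinatorial. Think of each step of a walk in a frame as providing the witness for a diamond. Two steps \emph{conflict} if one of them could have gone to the target of the other. We call a class of frames \emph{tame} if the number of colors needed to separate conflicting steps tends to infinity with the length of the walk. In a transitive frame any two steps conflict, so the frames of \lgc{K4} form a tame class. Those of \lgc{D} do not.

If a class is not tame, then a few variables and diamonds can mark out a long path. The logic then simulates the diamond-free fragment of \lgc{D}, which is \NP-hard. Our main result is that, in the family above, this is the only obstacle. In a tame class, a satisfiable formula with $d$ diamonds holds on a frame of the logic with at most $f(d)$ worlds, however many boxes and variables it has (Theorem~\ref{thm:small}). The two facts give a dichotomy (Theorem~\ref{thm:main}). For context-free grammar logics without converse, tameness is a condition on derivations, and its failure gives \PSPACE-hardness (Theorem~\ref{thm:grammar}). A logic $(N,\subset,F)$ is fixed-parameter tractable in diamonds and variables if its modalities are transitive and form a chain. Otherwise it is \NP-hard with two diamonds and two variables (Theorem~\ref{thm:family}).

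The closest algorithmic work is by Achilleos, Lampis, and Mitsou \cite{ALM}, who study several parameters for \lgc{K}, including modal depth, which had been considered by Halpern \cite{Halpern}. Gasquet \cite{Gasquet} studies the parameterized complexity of the logics of $n$-dense frames. For unrestricted formulas, Hemaspaandra and Schnoor \cite{HS08} show that satisfiability over a universal Horn class of unimodal frames is in \NP\ or is \PSPACE-hard.

Theorem~\ref{thm:small} is also a general result on the finite model property. Fine \cite{Fine85} established this property for transitive subframe logics, and Bezhanishvili, Ghilardi, and Jibladze \cite{BGJ} for weakly transitive ones. Kudinov and Shapirovsky \cite{KS} proved it for the canonical subframe logics that contain $\Diamond^{m+1}p\to\Diamond p\vee p$, and Dvorkin \cite{Dvorkin} treated further pretransitive logics. The last two papers select maximal points in a canonical model, using the particular axioms at hand. We instead take a minimal closed set of worlds that provides all witnesses, and prove that tameness alone forces it to be small. This contains the theorem of \cite{KS} just mentioned, and it applies to any number of interacting modalities. It does not reprove the non-canonical cases of \cite{Fine85,BGJ}. Tameness resembles the reducible path property of Shapirovsky and Shehtman \cite{SS}, but it also takes backward edges and colors into account.

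The way in which diamonds are counted matters. We count distinct subformulas. Our upper bounds therefore hold for the larger count of occurrences too, and for the logics $(N,\subset,F)$ so do the lower bounds. In general the two counts differ: the class of all frames is not tame, but \lgc{K} is fixed-parameter tractable in variables and diamond occurrences \cite{ALM}.

\section{Modal Logics and Walks}

Let $N$ be a finite nonempty set of modalities. Formulas are in negation normal form, with $a\in N$:
\[
\phi ::= p \mid \neg p \mid \bot \mid \top \mid \phi\wedge\phi \mid \phi\vee\phi \mid \Diamond_a\phi \mid \Box_a\phi .
\]
Other negations are abbreviations. Unless we say that a formula is written as a string, it is given as the directed acyclic graph of its distinct subformulas, and $|\phi|$ is their number. We write $d(\phi)$ for the number of distinct subformulas of the form $\Diamond_a\psi$, and $v(\phi)$ for the number of variables.

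Frames are of the form $(W,(R_a)_{a\in N})$, and truth in a model is defined as usual; see \cite{BRV} for the standard notions. The \emph{logic} $L$ of a nonempty class $\C$ of frames is the set of formulas valid in $\C$. An \emph{$L$-frame} is any frame that validates $L$. A formula is satisfiable in $\C$ exactly when it is satisfiable on some $L$-frame. A \emph{subframe} is the restriction of a frame to an arbitrary nonempty set of worlds.

\begin{definition}
$\C$ is a \emph{subframe class} if there is a set $N_D\subseteq N$, possibly empty, such that the relations $R_a$ with $a\in N_D$ are serial throughout $\C$, and every subframe of a member of $\C$ in which they are serial belongs to $\C$. A subframe class is \emph{admissible} if it is elementary (defined by a set of first-order sentences), or consists of finite frames, or contains the canonical frame of its logic.
\end{definition}

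Every class defined by universal sentences and seriality requirements is admissible. So is the class of finite frames of any subframe logic, such as \lgc{GL}.

A \emph{walk} of length $n$ is a sequence $x_0R_{a_1}x_1R_{a_2}\cdots R_{a_n}x_n$, in which worlds may repeat. Its $i$-th \emph{step} is $(x_{i-1},a_i,x_i)$, and $x_i$ is the \emph{target} of that step.

\begin{definition}
Steps $i\neq j$ \emph{conflict} if $x_{i-1}R_{a_i}x_j$ or $x_{j-1}R_{a_j}x_i$. A walk is \emph{$c$-colorable} if its steps can be given $c$ colors so that conflicting steps have different colors. A class is \emph{tame}, with bound $\lambda:\nat\to\nat$, if for all $c\geq1$ every $c$-colorable walk in its frames has length less than $\lambda(c)$.
\end{definition}

It is enough to test tameness on walks without repeated worlds. In a $c$-colorable walk, each world is the target of at most $c$ steps and so starts at most $c+1$. The steps of a long such walk thus form a large digraph of bounded out-degree in which every vertex is reachable from $x_0$. Some shortest path in it is long, and this path is again $c$-colorable.

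\subsubsection*{Examples}
The walk $0,1,\ldots,n$ has no conflicts under the successor relation, and it is 2-colorable under the reflexive closure of that relation. So the frames of \lgc{K}, \lgc{D}, and \lgc{T} do not form tame classes.

For $m\geq1$, the frames with $R^{m+1}\subseteq R\cup\mathrm{Id}$, studied in \cite{KS}, form a tame class: on a walk without repetitions, steps whose indices are congruent modulo $m$ conflict.

Next, suppose that every $R_a$ is transitive and has no antichain of more than $w$ worlds. The targets of the $a$-steps of one color form an antichain, so $c$-colorable walks have length at most $cw|N|$. In particular, frames made of a fixed number of linear orders and their converses form a tame class. Every subclass of a tame class is tame, so arbitrary further conditions may be imposed in these examples.

\begin{lemma}\label{lem:canon}
Let $\C$ be tame with bound $\lambda$, and let $L$ be its logic. Then $\lambda$ is also a bound for the canonical frame of $L$. If $L$ is finitely axiomatizable, then $\C$ has a computable bound.
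\end{lemma}
\begin{proof}
Given modalities $a_1,\ldots,a_n$ and colors $e_1,\ldots,e_n$, let $\gamma_{n+1}=\top$ and
\[
\gamma_i=\Box_{a_i}p_i\wedge\Diamond_{a_i}\Big(\gamma_{i+1}\wedge\bigwedge_{j\neq i,\ e_j=e_i}\neg p_j\Big).
\]
Then $\gamma_1$ is satisfiable on a frame exactly when the frame has a walk with these modalities that is properly colored by these colors. In one direction we follow the witnesses of the diamonds. In the other we make $p_i$ true exactly at the $R_{a_i}$-successors of $x_{i-1}$.

Suppose that the canonical frame has such a walk. For each $i$ there is a formula $\theta_i$ with $\Box_{a_i}\theta_i\in x_{i-1}$ that fails at the finitely many $x_j$ with $j\neq i$ and $e_j=e_i$. So a substitution instance of $\gamma_1$ belongs to $x_0$. Hence $\gamma_1$ is satisfiable in $\C$, which proves the first claim.

To compute a bound for $c$ colors, enumerate the theorems of $L$ until, for some $n$, all the formulas $\neg\gamma_1$ for $n$ steps and $c$ colors have appeared.\qed
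\end{proof}

\section{Upper Bounds on the Size of Models}

Boxes remain true when we pass to a submodel, so we only need a small set of worlds that provides witnesses for the diamonds. We first describe this task without reference to formulas.

A \emph{demand system} is a set $W$ with maps $H_1,\ldots,H_k:W\to 2^W$, where $k\geq1$. If $H_j(x)\neq\emptyset$, then $(x,j)$ is a \emph{demand} of $x$, and $H_j(x)$ is its \emph{head}, or simply a head of $x$. Thus heads are always nonempty. A set $S$ is \emph{sufficient} if it meets every head of each of its points.

A walk in the system is a sequence of points and indices with $x_i\in H_{j_i}(x_{i-1})$. Two steps conflict if the head used by one contains the target of the other. The system is \emph{$\lambda$-tame} if its $c$-colorable walks have length less than $\lambda(c)$. This property is preserved when we discard demands, and when we restrict the system to a subset $S$ by intersecting all heads with $S$. If $S$ is sufficient, then a sufficient set of the restricted system is sufficient in the original one.

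A set $A$ \emph{funnels into} $Z\subseteq A$ if its points can be given ranks in $\nat$ so that each $x\in A\setminus Z$ has a head consisting of points of $A$ of smaller rank. A \emph{chain} of length $n$ is a sequence $(A_1,Z_1),\ldots,(A_n,Z_n)$ of pairs of nonempty sets such that $A_i$ funnels into $Z_i$ and, for $i<n$, each point of $Z_i$ has a head contained in $A_{i+1}$. Its \emph{multiplicity} is the largest number of indices $i$ for which $A_i$ contains the same point.

\begin{lemma}\label{lem:chain}
In a $\lambda$-tame system, a chain of multiplicity at most $\mu$ has length at most $\ell(\mu):=\lambda(2\mu\lambda(1))$.
\end{lemma}
\begin{proof}
We construct a walk in $n$ segments, starting anywhere in $A_1$. Segment $i>1$ begins with a step from $Z_{i-1}$ that uses a head contained in $A_i$. Each segment $i$ follows the rank-decreasing demands of $A_i$ until it reaches $Z_i$. At every step we go to a point of least rank in the head.

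No two steps of one segment conflict. Later targets in the segment have ranks too small to lie in the head of a step, and earlier targets have ranks too large. So each segment has fewer than $\lambda(1)$ steps.

Draw an arrow from segment $i$ to segment $i'\neq i$ if a target of segment $i$ lies in $A_{i'}$. All heads used in segment $i'$ lie in $A_{i'}$, so segments with conflicting steps are joined by an arrow. The out-degrees are less than $\mu\lambda(1)$. Every subgraph therefore has a vertex of degree less than $2\mu\lambda(1)$, and the segments can be properly colored with $2\mu\lambda(1)$ colors. This colors the walk, which has at least $n-1$ steps.\qed
\end{proof}

\subsection{Finite Systems}

We use the attractors of reachability games. For $Z\subseteq W$, let
\[
P_j(Z)=\{x\mid \emptyset\neq H_j(x)\subseteq Z\},\quad
A^0(Z)=Z,\quad A^{t+1}(Z)=Z\cup\bigcup_j P_j(A^t(Z)).
\]
The sets $A^t(Z)$ increase with $t$, and $A^\infty(Z)$ is their union. All of them funnel into $Z$. We omit the braces around singletons, and write $x\to_t y$ if $x\in A^t(y)$. An \emph{initial component} of $\to_t$ is a strongly connected component that no arrow enters from outside. In a finite system, every point is reachable from an initial component.

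A finite nonempty set $C$ is \emph{strong} if every nonempty proper subset $B$ of $C$ contains a head of a point of $C\setminus B$. Starting from any $y\in C$, we can then list $C$ so that every later point has a head consisting of points listed before it. In particular, $C$ funnels into $y$.\footnote{Strong sets play the role of the contracted cycles in the algorithm for optimum branchings \cite{Edmonds}.}

\begin{lemma}\label{lem:initial}
Consider a finite $\lambda$-tame system. Let $t\geq0$ and $\mu=(k+1)^t$.
\begin{enumerate}
\item At most $\beta(t):=(\mu+1)^{\ell(\mu)}$ points are reachable from any point along $\to_t$.
\item Every initial component of $\to_t$ is strong.
\item An initial component with at most $t$ points contains $A^\infty(y)$ for each of its points $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, fix one point in each head of $x$. If $x\to_{t+1}y$, then $y=x$, or $z\to_t y$ for one of these at most $k$ points $z$. By induction, $\to_t$ has out-degree at most $\mu$. A path $y_1\to_t\cdots\to_t y_n$ of distinct points therefore gives a chain $(A^t(y_i),\{y_i\})_{i\leq n}$ of multiplicity at most $\mu$. So $n\leq\ell(\mu)$, and the bound follows.

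An initial component $C$ contains $A^t(y)$ for all $y\in C$. For 2, let $\emptyset\neq B\subsetneq C$. By strong connectivity, $A^t(y)\not\subseteq B$ for some $y\in B$. A point of $A^t(y)\setminus B$ that enters the attractor at the earliest stage has a head in $B$.

For 3, two consecutive terms of $A^0(y)\subseteq\cdots\subseteq A^t(y)\subseteq C$ are equal, and the sequence is constant from there on.\qed
\end{proof}

\begin{lemma}\label{lem:strong}
Let $s_1=0$ and $s_{m+1}=\beta(s_m)$. In any $\lambda$-tame system, a strong set has at most $s:=s_{\ell(1)+1}$ points.
\end{lemma}
\begin{proof}
We show that if $C$ is strong, $|C|>s_m$, and $y\in C$, then there is a chain of length $m$ with $Z_m=\{y\}$ whose sets $A_i$ are pairwise disjoint subsets of $C$. Lemma~\ref{lem:chain} then gives the result. For $m=1$, take $(\{y\},\{y\})$.

Let $t=s_m$ and $|C|>\beta(t)$. Consider the finite system on $C$ that keeps only the demands whose heads lie in $C$. There, $A^\infty(z)=C$ for all $z$. By Lemma~\ref{lem:initial}, the relation $\to_t$ has at least two initial components, and each is strong and has more than $t$ points. One of them, $C'$, omits $y$.

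List $C$ starting from $y$, as above. Let $z$ be the first listed point of $C'$, and let $A$ be the set of points before it. Then $A$ is disjoint from $C'$, funnels into $y$, and contains a head of $z$. We append $(A,\{y\})$ to the chain that the induction hypothesis gives for $C'$ and $z$.\qed
\end{proof}

\begin{proposition}\label{prp:finite}
In a finite $\lambda$-tame system, every point $r$ belongs to a sufficient set of at most $\beta(s)$ points.
\end{proposition}
\begin{proof}
Restrict the system to a minimal sufficient set $S$ that contains $r$. For each $y\in S$, the set $S\setminus A^\infty(y)$ is sufficient, so $r\in A^\infty(y)$. An initial component of $\to_s$ is strong and thus has at most $s$ points. By Lemma~\ref{lem:initial}(3), it contains $r$. Hence all of $S$ is reachable from $r$ along $\to_s$.\qed
\end{proof}

\subsection{Compact Systems}

Proposition~\ref{prp:finite} fails for infinite systems: on $\nat$, the heads $H_1(x)=\{y\mid y>x\}$ give a tame system with no finite nonempty sufficient set. We show that it holds again under a topological condition that canonical models satisfy.

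A system is \emph{compact} if $W$ is homeomorphic to a closed subset of Cantor space, each relation $\{(x,y)\mid y\in H_j(x)\}$ is closed, and each set $\{x\mid H_j(x)\neq\emptyset\}$ is clopen. Then $W$ has countably many clopen sets, and they form a base. Heads are compact, the set $\{x\mid H_j(x)\cap X\neq\emptyset\}$ is closed for closed $X$, and $P_j(O)$ is open for open $O$.

We need two classical facts about compact metrizable spaces \cite[Theorems 8.4 and 21.6]{Kechris}. Comeager sets are dense. A projection of a Borel set differs from an open set by a meager set, and hence also differs from a closed set by a meager set. Using these facts to make Borel data continuous on a comeager set is a standard technique.

\begin{proposition}\label{prp:compact}
In a compact $\lambda$-tame system, every point $r$ belongs to a sufficient set of at most $\beta(s)$ points.
\end{proposition}
\begin{proof}
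By Zorn's lemma and the compactness of heads, there is a minimal closed sufficient set that contains $r$. We restrict the system to it and call it $W$. The system is still compact and $\lambda$-tame. By Proposition~\ref{prp:finite}, it is enough to prove that $W$ is finite.

For this purpose we may assume that $r$ is isolated. Otherwise we add an isolated point whose only head is $\{r\}$ and use it in place of $r$. This preserves minimality and raises $\lambda$ by at most one; below, $\ell$ and $s$ refer to the resulting bound. By minimality,
\begin{enumerate}
\item[(M)] every nonempty open set $O$ with $r\notin O$ contains a head of a point outside $O$.
\end{enumerate}
If $W$ is infinite, we will apply (M) repeatedly to construct arbitrarily long chains of bounded multiplicity.

\medskip\noindent\emph{Generic points.}
Let $T_j$ be the union of all clopen sets $V$ for which some closed nowhere dense set $X_{j,V}$ meets $H_j(x)$ for every $x\in V$. Fix these sets $X_{j,V}$. If $X$ is closed and nowhere dense, then so is
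\[
X^{j}=\{x\notin T_j\mid H_j(x)\cap X\neq\emptyset\},
\]
because a clopen subset of it would lie in $T_j$. Call a comeager Borel set $G$ \emph{good} if it avoids every $X_{j,V}$, and $H_j(x)\subseteq G$ whenever $x\in G\setminus T_j$. Every comeager set has a good subset. Indeed, cover its complement by countably many closed nowhere dense sets, add the sets $X_{j,V}$, close this family under the operations $X\mapsto X^j$, and remove its union.

Fix a good set $G_0$. Singletons are strong. The union of two intersecting strong sets is strong, because a nonempty proper subset of the union splits one of them. By Lemma~\ref{lem:strong}, the maximal strong subsets of $G_0$ thus partition $G_0$ into \emph{classes} of at most $s$ points. We write $[x]$ for the class of $x$, and $[Z]$ for the union of the classes that meet $Z$.

The condition $H_j(x)\subseteq\{y_1,\ldots,y_m\}$ is Borel, as it says that every clopen set that meets $H_j(x)$ contains some $y_i$. So the $s$-tuples that list a strong subset of $G_0$, with repetitions allowed, form a Borel set. For clopen $V$, the set $[V]$ is therefore a projection of a Borel set, and it agrees with a closed set outside a meager set. Choose a good $G\subseteq G_0$ that avoids all these meager sets, and also avoids the boundary of each closed set $\{x\mid H_j(x)\cap V\neq\emptyset\}$ with $V$ clopen.

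The set $G$ is a union of classes. If it split a class, then some $x\in G$ would have a head $H_j(x)\subseteq G_0\setminus G$. Since $G_0$ is good, this gives $x\notin T_j$. Since $G$ is good, $H_j(x)\subseteq G$, a contradiction.

We call the points of $G$ \emph{generic}. From now on, ``class'' and the notation $[Z]$ refer only to classes inside $G$. For generic $x$ we have:
\begin{enumerate}
\item[(G1)] If a closed set $X$ avoids $[x]$, then there are clopen sets $Z\ni x$ and $V\supseteq X$ such that no class meets both.
\item[(G2)] If $H_j(x)$ meets a clopen set $V$, then so does $H_j(x')$ for all $x'$ near $x$.
\end{enumerate}
For (G1), take a clopen $V\supseteq X$ that avoids the finite set $[x]$, and use that $[V]$ is closed in $G$. (G2) holds because $G$ avoids the boundaries above.

\medskip\noindent\emph{Three kinds of demands.}
A demand of a generic point $x$ is \emph{inner} if its head lies in $[x]$, \emph{sharp} if its head lies in another class, and \emph{blunt} otherwise.

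For each sharp demand, draw an arrow from the class of its point to the class of its head. There is no cycle of arrows, since the union of the classes on a cycle would be a larger strong set. A class funnels into each of its points, so a path of arrows gives a chain of multiplicity one. Each class has at most $ks$ demands. By Lemma~\ref{lem:chain}, at most $\nu=(ks+1)^{\ell(1)}$ paths, including the trivial one, start at any class. Also, by (G1) and (G2), if $(x,j)$ is sharp, then $(x',j)$ is not inner for any generic $x'$ near $x$.

Let $I_j$ be the union of the open sets in which $(x,j)$ is an inner demand for every generic $x$. For open $Z$, let $A(Z)$ be $A^\infty(Z)$ computed using only the demands $(x,j)$ with $x\in I_j$. This set funnels into $Z$, and it is open, as are all its stages. Since heads are compact, $I_j\cap P_j(A(Z))\subseteq A(Z)$. By induction on the stages,
\begin{equation}\label{eq:sat}
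A(Z)\cap G\subseteq[Z].
\end{equation}
In the situation of (G1), the open set $A(Z)\cap V$ thus has no generic point, so it is empty. Hence, for generic $x$:
\begin{enumerate}
\item[(G3)] If a closed set avoids $[x]$, then it avoids $A(Z)$ for all small enough open $Z\ni x$.
\end{enumerate}

Call $(U,j)$ \emph{avoidable} if $U$ is open and there are closed sets $X,X'$ such that $H_j(x)$ meets both for every $x\in U$, but no class meets both. By (G3), if $Z$ is a small enough open neighborhood of any given generic point, then $A(Z)$ contains none of the heads $H_j(x)$ with $x\in U$.

Every blunt demand $(x,j)$ has an avoidable pair $(U,j)$ with $x\in U$. If $x\in T_j$, take $U=V$ and $X=X'=X_{j,V}$ for a suitable $V$. Otherwise $H_j(x)\subseteq G$, so the head contains points of two different classes. By (G1), these points have clopen neighborhoods $X,X'$ such that no class meets both, and (G2) provides $U$.

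\medskip\noindent\emph{The chain.}
The point $r$ is isolated and hence generic. Let $Q$ be the union of $[r]$ and the classes reachable from it along arrows. This set is finite. We maintain a finite list of avoidable pairs, which initially has one pair as above for each blunt demand of a point of $Q$. A nonempty open set $Z$ is \emph{fresh} if it avoids $Q$, and $A(Z)$ contains no head $H_j(x)$ with $x\in U$ and $(U,j)$ on the current list. Every small enough open neighborhood of a point of $G\setminus Q$ is fresh.

Suppose that $W$ is infinite. Then $G\setminus Q\neq\emptyset$, so there is a fresh set $Z_0$. Given a fresh $Z_n$, let $A_n=A(Z_n)$. By \eqref{eq:sat}, $A_n$ avoids $Q$, and in particular $r$. By (M), for some $j$ there is a point in $P_j(A_n)\setminus A_n$. This point is not in $I_j$, so the open set $P_j(A_n)$ contains a generic $y$ for which $(y,j)$ is not inner. Put $j_{n+1}=j$.
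\begin{itemize}
\item Suppose that $y$ can be chosen with $(y,j)$ blunt. Then $y\notin Q$, because $Z_n$ is fresh. Add an avoidable pair $(U,j)$ with $y\in U$ to the list. Let $Z_{n+1}\subseteq U\cap P_j(A_n)$ be a neighborhood of $y$ that is fresh for the new list.
\item Otherwise $(y,j)$ is sharp. Then $y\notin Q$, because its head lies outside $Q$. Let $Z_{n+1}\subseteq P_j(A_n)$ be a fresh neighborhood of $y$ in which $(x,j)$ is not inner, and hence is sharp, for every generic $x$.
\end{itemize}
For every $n$, the sequence $(A_n,Z_n),\ldots,(A_0,Z_0)$ is a chain.

Say that a demand $(x,j)$ of a generic point is \emph{used at} $n\geq1$ if $x\in Z_n$ and $j=j_n$. Inner demands are never used. A blunt demand is used at most once: if it is used at $n$, then a pair on the list prevents its head from lying in $A_{n'}$ for every $n'\geq n$.

Let a class $C$ meet $Z_n$. If $n\geq1$, choose a demand of a point of $C$ that is used at $n$. If this demand is sharp, then by \eqref{eq:sat} its arrow leads to a class that meets $Z_{n-1}$. Continue until the index is $0$ or the chosen demand is blunt. The path of arrows, together with the final blunt demand if there is one, determines $n$. So $C$ meets $Z_n$ for at most $\mu=\nu(ks+1)$ indices $n$.

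By \eqref{eq:sat}, each generic point lies in $A_n$ for at most $\mu$ indices. The sets $A_n$ are open and $G$ is dense, so the same holds for every point. Our chains thus have multiplicity at most $\mu$ and unbounded length, contrary to Lemma~\ref{lem:chain}.\qed
\end{proof}

\begin{theorem}\label{thm:small}
Let $\C$ be admissible and tame with bound $\lambda$, and let $L$ be its logic. There is a function $f$, computable from $\lambda$, such that every formula $\phi$ satisfiable in $\C$ is satisfiable on an $L$-frame with at most $f(d(\phi))$ worlds. In particular, $L$ has the finite model property.
\end{theorem}
\begin{proof}
Let $k=d(\phi)+|N|$, and let $\Diamond_{a_1}\psi_1,\ldots,\Diamond_{a_k}\psi_k$ list the diamond subformulas of $\phi$ and the formulas $\Diamond_a\top$ for $a\in N$. If $\C$ consists of finite frames, take a model of $\phi$ on one of them. Otherwise take the canonical model of $L$, over countably many variables. Let $\phi$ hold at $r$, and put
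\[
H_j(x)=\{y\mid xR_{a_j}y\text{ and }y\models\psi_j\}.
\]
Two steps with the same index $j$ conflict in this system exactly when they conflict in the frame. We can refine any coloring by these indices, so, using Lemma~\ref{lem:canon} in the canonical case, the system is tame with bound $c\mapsto\lambda(kc)$. It is either finite or, with the Stone topology, compact.

Propositions~\ref{prp:finite} and~\ref{prp:compact} give a sufficient set $S\ni r$ whose size has a bound computable from $k$ and $\lambda$. By induction, each subformula of $\phi$ that holds at a world of $S$ still holds there in the submodel on $S$. Serial relations remain serial on $S$.

It remains to see that $S$ is an $L$-frame. This is immediate if the original frame belongs to $\C$. Otherwise $\C$ is elementary, and we use Fine's saturation argument \cite{Fine75}. Let $y\in S$. By first-order compactness, some $\omega$-saturated model on a frame of $\C$ has a world whose modal theory is $y$. By saturation, the map $h$ that sends each world to its theory is a bounded morphism into the canonical frame. It restricts to a bounded morphism from the subframe on $h^{-1}(S)$ into $S$. This subframe inherits the required seriality from $S$, so it belongs to $\C$. Pulling valuations back along $h$, we see that each theorem of $L$ holds at $y$ under every valuation on $S$.\qed
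\end{proof}

\section{Lower Complexity Bounds}

A diamond-free unimodal formula is \lgc{D}-satisfiable exactly when it holds at $0$ in a model on $(\nat,+1)$: we can follow any infinite path of a serial model. This problem is \NP-hard even with one variable $p$. To see this, replace the literals $y_i$ and $\neg y_i$ of a CNF formula by $\Box^ip$ and $\Box^i\neg p$, as in the variable elimination of \cite{A}.\footnote{Thus, unless $\lgc{P}=\NP$, the polynomial bound in the last case of \cite[Theorem 1]{A} needs a restriction, since \lgc{D} falls under that case. This does not affect \cite[Corollary 1]{A}, or anything that we use.} We simulate this problem by relativizing boxes to marked worlds, a standard device (see \cite{Spaan}).

\begin{proposition}\label{prp:hard}
Let $\C$ be any class of frames that is not tame. For some $k$, satisfiability in $\C$ is \NP-hard for formulas with at most $k$ diamonds and $k$ variables. Among these formulas there are satisfiable ones that require arbitrarily many worlds.
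\end{proposition}
\begin{proof}
There is a finite set $E$ of colors with which arbitrarily long walks can be properly colored. After refining the colors, we may assume that each color $e$ determines a modality $a(e)$. Below, $e'$ ranges over $E$, and $e$ over $E\cup\{0\}$, where $0$ is a new color. We use variables $p_e$, $q_{e'}$, and $u_{e,e'}$.

For a diamond-free formula $\psi$ in the variable $p$, we define $\psi^e$. The translation preserves constants, commutes with $\wedge$ and $\vee$, and sends $p$ and $\neg p$ to $p_e$ and $\neg p_e$. Finally,
\[
(\Box\psi)^e=\bigvee_{e'}\big(u_{e,e'}\wedge\Diamond_{a(e')}q_{e'}\big)\ \wedge\ \bigwedge_{e'}\big(\neg u_{e,e'}\vee\Box_{a(e')}(\neg q_{e'}\vee\psi^{e'})\big).
\]
The formula $\psi^0$ has $O(|\psi|)$ distinct subformulas and a bounded number of diamonds and variables.

Take any model, with set of worlds $W$. We define a model on $W\times(E\cup\{0\})$ in which each state has one successor. The successor of $(x,e)$ is some $(y,e')$ with $x\models u_{e,e'}$, $xR_{a(e')}y$, and $y\models q_{e'}$. If there is none, it is $(x,e)$ itself. Let $p$ hold at $(x,e)$ when $x\models p_e$. By induction, $x\models\chi^e$ implies $(x,e)\models\chi$. So if $\psi^0$ is satisfiable, then $\psi$ is \lgc{D}-satisfiable.

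Conversely, let $\psi$ hold at $0$ in a model on $(\nat,+1)$, and let $n$ be its modal depth. Take a walk $x_0,\ldots,x_n$ in a frame of $\C$ with a proper coloring $e_1,\ldots,e_n$, and put $e_0=0$. Steps with the same target conflict, so the pairs $(x_i,e_i)$ are distinct. At $x_i$, make $q_{e_i}$ true if $i>0$, make $u_{e_i,e_{i+1}}$ true if $i<n$, and make $p_{e_i}$ true if $i\models p$. All other values are false. For $i<n$, the variable $u_{e_i,e'}$ holds at $x_i$ only for $e'=e_{i+1}$. Moreover, $x_{i+1}$ is the only $R_{a(e_{i+1})}$-successor of $x_i$ that satisfies $q_{e_{i+1}}$. By induction, $i\models\chi$ implies $x_i\models\chi^{e_i}$ whenever $\chi$ has modal depth at most $n-i$. So $\psi^0$ is satisfiable in $\C$.

For the last claim, take $\psi=\Box^np\wedge\bigwedge_{i<n}\Box^i\neg p$. A model of $\psi$ with unique successors has more than $n$ states, so a model of $\psi^0$ has more than $n/(|E|+1)$ worlds.\qed
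\end{proof}

\subsubsection*{Remarks}
The reduction shares subformulas only because it does not know the colors of the walk. Given $e_1,\ldots,e_n$, we can keep just the color $e'=e_i$ at nesting depth $i$, which gives a string of linear length. So the hardness result holds for strings under reductions with polynomial advice. It holds for strings under ordinary reductions whenever such color sequences can be produced in time polynomial in $n$.

\section{A General Characterization}

We call satisfiability \emph{fixed-parameter tractable} (FPT) if one algorithm decides it in time $g(d(\phi)+v(\phi))\cdot|\phi|^{O(1)}$, for a computable function $g$.

\begin{theorem}\label{thm:main}
Let $\C$ be an admissible class, and let $L$ be its logic.
\begin{enumerate}
\item If $\C$ is tame, then satisfiable formulas hold on $L$-frames of size bounded in terms of their number of diamonds. For each fixed number of diamonds and variables, satisfiability is decidable in linear time. If $L$ is also finitely axiomatizable, then $L$ is decidable and satisfiability is FPT.
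\item If $\C$ is not tame, then no such size bound exists, and satisfiability is \NP-hard for some fixed number of diamonds and variables.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 2 is Proposition~\ref{prp:hard}. For part 1, by Theorem~\ref{thm:small} it suffices to evaluate $\phi$ under all valuations of its variables on all $L$-frames with at most $f(d(\phi))$ worlds. For fixed $d(\phi)$ and $v(\phi)$ this is a fixed finite list of models, up to isomorphism and renaming of variables. If $L$ is finitely axiomatizable, then the list can be computed: $f$ is computable by Lemma~\ref{lem:canon}, and we recognize finite $L$-frames by checking the axioms.\qed
\end{proof}

\subsection{Grammar Logics}

Take a finite set of rules $a\to b_1\cdots b_m$ over the alphabet $N$, where $m=0$ is allowed, and a set $N_D\subseteq N$. The corresponding frames have $R_a$ serial for $a\in N_D$ and satisfy $R_{b_1}\cdots R_{b_m}\subseteq R_a$ for each rule. They form an admissible class. By Sahlqvist's theorem, its logic is axiomatized by the seriality axioms and the formulas $\Box_ap\to\Box_{b_1}\cdots\Box_{b_m}p$. We do not assume that the grammar is regular. These logics include those with the axioms $\Box_ap\to\Box_b\Box_ap$, which are proposed for further study in \cite{A}.

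Write $\Rightarrow^*$ for derivability by the rules. A \emph{loop} is a word $awa$, with $a\in N$ and $w\in N^*$, such that $a\Rightarrow^*awa$.

\begin{theorem}\label{thm:grammar}
If every sufficiently long word over $N$ has a loop as a factor, then the grammar logic is tame, and its satisfiability problem is FPT. Otherwise, satisfiability is \PSPACE-hard for a fixed number of diamonds and variables.\footnote{This condition comes from the work of Bucher, Ehrenfeucht, and Haussler \cite{BEH} on non-erasing derivation relations that are well-quasi-orders. The left-to-right reduction in the proof is in the spirit of \cite{EHR}.}
\end{theorem}
\begin{proof}
Suppose that every word of length $m$ contains a loop. Consider a $c$-colorable walk with modalities $a_1,\ldots,a_n$. Write $i\preceq j$ if $i\leq j$, $a_i=a_j$, and $a_i\Rightarrow^*a_i\cdots a_j$. This is a partial order in which distinct comparable steps conflict. So its totally ordered subsets have at most $c$ elements. A \emph{block} is an interval $[i,j]$ with $i\preceq j$. Its letter is $a_i$, and its weight is the largest size of a totally ordered set with least element $i$ and greatest element $j$.

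We read the positions from left to right, keeping those read so far partitioned into fewer than $m$ blocks. Each new position is appended as a block. If there are now $m$ blocks, then their letters contain a loop $awa$. Let $[i,j]$ and $[i',j']$ be its first and last blocks. Expanding the letters of $w$ into their blocks shows that $j\preceq i'$. We merge the blocks of the loop into the block $[i,j']$, whose weight exceeds that of $[i,j]$. The list of weights, padded with zeros to length $m$, increases lexicographically with each position. Hence $n<(c+1)^m$, and Theorem~\ref{thm:main} applies.

Now suppose that there are loop-free words of every length. We reduce from the diamond-free, 1-variable fragment of $\lgc{D}_2\oplus_\subseteq\lgc{K}$, which is \PSPACE-hard \cite[Proposition 2]{A}. Its frames have $R_1,R_2$ serial and $R_1\cup R_2\subseteq R_3$. Its satisfiable diamond-free formulas hold at the root of the infinite binary tree, with $R_1,R_2$ the child relations and $R_3=R_1\cup R_2$.

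We modify the translation of Proposition~\ref{prp:hard}. Take $E=N\times\{0,1\}$, and replace $q_{e'}$ by two variables $q_{e',1}$ and $q_{e',2}$. In $(\Box_j\psi)^e$ for $j=1,2$, use $\Diamond_{a(e')}q_{e',1}\wedge\Diamond_{a(e')}q_{e',2}$ in place of the diamond, and use $q_{e',j}$ under the box. Let $(\Box_3\psi)^e=(\Box_1\psi)^e\wedge(\Box_2\psi)^e$. A model of $\psi^0$ gives a model of $\psi$ as before, by choosing one $e'$ and two successors for each state.

For the converse, use the frame on $(N\times\{1,2\})^*$ in which $xR_ay$ holds when $y=xz$ and $a$ derives the projection of $z$ to $N^*$. It is serial and satisfies the rules. Take a loop-free word $a_1\cdots a_n$, where $n$ is the modal depth of $\psi$. The words that project to its prefixes form a binary tree of depth $n$. Give level $i\geq1$ the color $(a_i,i\bmod2)$. An $R_{a_i}$-successor of a node of level $i-1$ that has this color must lie on level $i$: parity excludes level $i-1$, and a later level would give a loop. We mark the $j$-th children on a level of color $e'$ with $q_{e',j}$, and set the other variables as before. Then $\psi^0$ holds at the root.\qed
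\end{proof}

\subsection{The Logics $(N,\subset,F)$}

In the family of \cite{A}, the relation $\subset$ is a strict partial order on $N$, and $F(a)\in\{\lgc{D},\lgc{T},\lgc{D4},\lgc{S5}\}$ for each $a$. According to $F(a)$, the relation $R_a$ is serial, reflexive, serial and transitive, or an equivalence. Moreover, $R_a\subseteq R_b$ whenever $a\subset b$. These classes are admissible, and their logics are finitely axiomatizable.

\begin{theorem}\label{thm:family}
If $\subset$ is linear and $F(a)\in\{\lgc{D4},\lgc{S5}\}$ for every $a$, then satisfiability for $(N,\subset,F)$ is FPT. Otherwise it is \NP-hard, even for formulas written as strings with at most two variables and two occurrences of diamonds.
\end{theorem}
\begin{proof}
In the first case, two $a$-steps conflict if no step between them has a larger modality. A $c$-colorable walk thus has at most $c$ steps of its largest modality. By induction on $|N|$, its length is less than $(c+1)^{|N|}$, so Theorem~\ref{thm:main} applies.

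In the second case we reduce from \lgc{D}-satisfiability of a diamond-free formula $\psi$ in the variable $p$, of modal depth $n$.

If some minimal modality $e$ has $F(e)=\lgc{D}$, replace $\Box$ by $\Box_e$. If two distinct minimal modalities $e,e'$ have $F(e)=F(e')=\lgc{D4}$, replace $\Box$ by $\Box_e\Box_{e'}$. In both cases the new box refers to a serial relation, so a model of the translation gives a model of $\psi$. For the converse we use frames on $\nat$. In the first case $R_e$ is the successor relation. In the second, $R_e$ and $R_{e'}$ send $i$ to the least odd and the least even number $\geq i$, respectively. All other relations are universal.

We may now assume that all minimal modalities are reflexive, except possibly one, $e$, with $F(e)=\lgc{D4}$. Every relation is then reflexive or contains $R_e$. Choose $a=b$ with $F(a)\in\{\lgc{D},\lgc{T}\}$, or else choose incomparable $a,b$. In either case we can arrange that $a\neq e$. Obtain $\psi'$ from $\psi$ by replacing the boxes at odd nesting depths, including the outermost ones, by $\Box_a(\neg q\vee\cdot)$, and the others by $\Box_b(q\vee\cdot)$. Let
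\[
\phi=\Box_e\Big(\psi'\wedge(\Box_a\Box_b)^n(\Diamond_aq\wedge\Box_a\Diamond_b\neg q)\Big).
\]
If $e$ does not exist, we omit $\Box_e$ here and $R_e$ below.

Suppose that $\phi$ holds at $x$. There is a world $z$ such that $x\,R_e(R_aR_b)^i\,z$ for all $0\leq i\leq n$. If $e$ does not exist, take $z=x$. Otherwise take the end of an $R_e$-path of length $2n+1$ from $x$. By transitivity this path can be shortened to any positive length, and reflexive relations can stay in place. It follows that $z\models\psi'$, and that every world reached from $z$ along $(R_aR_b)^i$ with $i\leq n$ satisfies $\Diamond_aq\wedge\Box_a\Diamond_b\neg q$. So a path of length $n$ from $z$ alternates $R_a$-steps to $q$-worlds with $R_b$-steps to $\neg q$-worlds. The values of $p$ along this path satisfy $\psi$.

Conversely, let $\psi$ hold at $0$ in a model on $(\nat,+1)$. If $a=b$, let $R_a$ be the reflexive closure of the successor relation. Otherwise let $R_a$ be the equivalence with classes $\{2i,2i+1\}$, and let $R_b$ be the one with classes $\{0\}$ and $\{2i+1,2i+2\}$. Any other relation is universal if its modality is above $a$ or $b$, and is the identity otherwise. This is a frame for $(N,\subset,F)$, and $0$ is its own only $R_e$-successor. With $q$ true exactly at the odd numbers, $\phi$ holds at $0$.\qed
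\end{proof}

Among the logics whose diamond-free, 1-variable fragments are in \lgc{P} by \cite[Corollary 1]{A}, both outcomes occur. Every chain of \lgc{D4} and \lgc{S5} modalities is FPT. For \lgc{T}, and for two independent \lgc{S5} modalities, two diamonds and two variables already give \NP-hardness.

\section{Final Remarks}

For admissible classes, tameness determines whether the number of diamonds bounds the size of models. Assuming $\lgc{P}\neq\NP$, it also determines whether all fragments with boundedly many diamonds and variables are tractable.

Theorem~\ref{thm:small} does not extend to all subframe classes. The subframes of the bimodal frame $(\nat,<,>)$ form a tame class in which $\Diamond_1\top\wedge\Box_1\Diamond_1\top$ is satisfiable. The finite frames of its logic are transitive and, by L\"ob's axiom for $\Box_2$, irreflexive, so none of them satisfies this formula. We do not know whether the complexity dichotomy nevertheless holds for all subframe classes.

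Two further questions remain. One is to classify admissible classes when we count occurrences of diamonds, which we have done only for the logics $(N,\subset,F)$. The other is to improve the function $f$. Our proof iterates $\lambda$ many times, and much smaller bounds would be needed for practical algorithms.

\end{document}
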